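# When Does a Subspace Encoder Exist? A Minimum-Phase Theorem for Nonlinear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoder-based identification of nonlinear state-space models relies on a map that recovers the state from past inputs and outputs. The available consistency theory assumes exponential stability of the system and of every candidate predictor, and it does not say for which systems such a map exists. In this paper, we answer this question for smooth systems in innovation form, operating in open or closed loop. We prove a nonlinear Kolmogorov–Szegő formula: the excess entropy rate of the output, plus the entropy rate of the state that stays hidden from the data, equals the sum of the positive Lyapunov exponents of the predictor. One inequality always holds, and equality holds when the state distribution is nondegenerate. It follows that an observable, nondegenerate system has an exact encoder if and only if none of these exponents is positive. Under this criterion, the subspace encoder method is consistent without stability assumptions on the system or on the model set. When it fails, no lag, model order or network size brings the loss down to the noise level. We also give a finite-lag error bound and an example with an explicit threshold.

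## 1 Introduction

For a linear system $x_{t+1}=Ax_t+Bu_t+Ke_t$, $y_t=Cx_t+e_t$ with a minimal noise model, it is well understood when the state and the noise can be recovered from past data. The eigenvalues of $A-KC$ must lie in the closed unit disc. If they do not, the Kolmogorov–Szegő formula gives the resulting increase of the prediction error [1]. For nonlinear systems, the theory of prediction error methods instead assumes that the system and all candidate predictors forget their past exponentially fast [2]. Incremental stability also remains the working sufficient condition in recent studies of model initialization [3]. Such assumptions exclude multistable, oscillating and lossless dynamics, and an unconstrained neural network parametrization does not satisfy them.

The *subspace encoder network* (SUBNET) of Beintema, Schoukens and Tóth [4] is not tied to forgetting. It fits the model on short subsections of the data, each initialized by a learned function of the preceding samples. This encoder need not run the predictor and wait for a transient to vanish. It only needs the state to be determined by the past. Nevertheless, the consistency analysis in [4] uses the stability conditions of [2].

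The encoder is motivated in [4] by observability: the state is a function of the inputs, outputs and noise, and the noise is then averaged out. This does not ensure that the state is recovered. The system $x_{t+1}=2e_t$, $y_t=x_t+e_t$ is stable and observable, yet for Gaussian noise every predictor has at least four times the noise variance. We therefore ask which nonlinear systems have an exact encoder.

Our main contributions are

- An entropy balance that extends the Kolmogorov–Szegő formula to nonlinear systems in innovation form (Theorems 7 and 9);
- A necessary and sufficient condition for the existence of an exact encoder, involving only the linearization along the true trajectory (Theorem 11);
- Consistency of SUBNET under this condition without stability or mixing assumptions, and a strictly positive excess loss when it fails (Theorem 14);
- A bound on the prediction error at any finite encoder lag (Corollary 12).

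Section 2 introduces the setting. Section 3 explains the criterion and relates it to earlier work. The proofs are given in Section 4, followed by examples in Section 5 and conclusions in Section 6.

## 2 Problem setting and preliminaries

### 2.1 Data-generating system

Consider the system

$$x_{t+1}=f(x_t,u_t,e_t),\qquad y_t=h(x_t)+e_t, \tag{1}$$

with $x_t\in\mathbb R^d$ and $y_t\in\mathbb R^{n_y}$. Some state coordinates may be angles. These are scaled to period one and handled through local lifts. Write $w_t=(u_t,y_t)$, $w_a^b=(w_a,\dots,w_b)$ and $w_{<t}=(w_k)_{k<t}$. Eliminating $e_t$ gives the *predictor*

$$x_{t+1}=F_{w_t}(x_t),\qquad F_{(u,y)}(x)=f(x,u,y-h(x)). \tag{2}$$

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $(x_k)_{k\le t}$ and $w_{<t}$. We write $H$ for both Shannon and differential entropy, $I$ for mutual information, and $D$ for relative entropy. The following two assumptions hold throughout.

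**Assumption 1 (Stationary data).** The process $(x_t,u_t,e_t)_{t\in\mathbb Z}$ is stationary and ergodic, and $\mathbb E|x_0|^2<\infty$. The noise $e_t$ is independent of $\mathcal F_t$ and has zero mean, finite covariance $\Sigma$ and finite differential entropy. The input $u_t$ is conditionally independent of $\mathcal F_t$ given $(w_{<t},y_t)$.

The last requirement permits output feedback. It only denies the input direct access to the hidden state.

**Assumption 2 (Smoothness).** The maps $h$ and $F_w$ are $C^\infty$. Each of their derivatives of order at least one is bounded, uniformly in $x$ and in the values taken by $w_t$. The first and second derivatives are bounded by $L\ge2$.

This holds when $f$ and $h$ are tanh networks with a linear bypass, as in [4]. The next two conditions are used only where stated.

**Condition 3 (Observability).** Almost surely, $x_0$ is a measurable function of $(w_t,e_t)_{t\in\mathbb Z}$.

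A global observability map of any length, in the sense of [4], implies Condition 3.

**Condition 4 (Nondegeneracy).** There is a random element $g$ such that $(e_t)_{t\ge0}$ is independent of $(g,x_0)$, each $u_t$ with $t\ge0$ is a function of $(g,y_0^t)$, and $x_0$ has a conditional density given $g$.

In closed loop, $g$ consists of the initial controller state and the future reference. In open loop, where $(e_k)_{k\ge t}$ is independent of $(x_t,u)$, one takes $g=(u_t)_{t\ge0}$. For $C^1$ maps $f$, the density then exists if $\partial x_0/\partial e_{-m}^{-1}$ almost surely has rank $d$ for some $m$. If the input is i.i.d. with a density, the derivatives with respect to $u_{-m}^{-1}$ may be included in this rank test. Hence output-error systems are covered as well.

### 2.2 Identification problem

A model $(f_\theta,h_\theta)$ defines $F_{\theta,w}$ as in (2). Started from $z$ at time $t$, it predicts

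$$\hat y_{t+k|t}(\theta,z)=h_\theta\circ F_{\theta,w_{t+k-1}}\circ\dots\circ F_{\theta,w_t}(z).$$

Given $w_1^N$, SUBNET minimizes the truncated prediction loss

$$V_N(\theta,\psi)=\operatorname*{avg}_t\ \frac1T\sum_{k=0}^{T-1}\big|y_{t+k}-\hat y_{t+k|t}(\theta,\psi_t)\big|^2,\qquad \psi_t=\psi(w_{t-n}^{t-1}), \tag{3}$$

where $\psi$ is an encoder of lag $n$ and the average is over $n<t\le N-T+1$.

We say that an *exact encoder exists* if $x_0$ is almost surely a measurable function of $w_{<0}$. By martingale convergence, this means that the mean squared error of the best encoder of lag $n$ tends to zero. The encoder in [4] also reads $y_t$. By (2) and stationarity, this does not affect existence. We omit $y_t$ so that every term of (3) is a prediction error.

Finally, put $s_t=h(x_t)$ and

$$R_n=\mathbb E\big|s_0-\mathbb E[s_0\mid w_{-n}^{-1}]\big|^2,\qquad R_\infty=\lim_{n\to\infty}R_n .$$

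The best predictor of lag $n$ has mean squared error $\operatorname{tr}\Sigma+R_n$. Thus $e$ is the actual innovation of $y$ precisely when $R_\infty=0$.

## 3 The minimum-phase criterion

### 3.1 Expansion and entropy rates

Let $J_m$ be the Jacobian of $F_{w_{m-1}}\circ\dots\circ F_{w_0}$ at $x_0$, with singular values $\sigma_1\ge\dots\ge\sigma_d$. Its factors are $\partial_xf-\partial_ef\,\partial_xh$, the analogue of $A-KC$. By the subadditive ergodic theorem, the Lyapunov exponents

$$\lambda_i=\lim_{m\to\infty}\tfrac1m\log\sigma_i(J_m)\in[-\infty,\infty)$$

exist almost surely and are deterministic. We call the system *minimum phase* if $\lambda_1\le0$. With $c=2d^{3/2}$, define

$$\Lambda=\sum_{i=1}^d\max(\lambda_i,0),\qquad \Lambda_m=\mathbb E\sum_{i=1}^d\log\big(1+c\,\sigma_i(J_m)\big).$$

Bounded convergence gives $\Lambda_m/m\to\Lambda$.

The *excess entropy rate* of the output is $\Delta=\lim_n\Delta_n$, where

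$$\Delta_n=H(y_0\mid w_{-n}^{-1})-H(e_0)=I(s_0;y_0\mid w_{-n}^{-1}).$$

This sequence is finite, nonnegative and nonincreasing.

For $1/\gamma\in\mathbb N$, let $\xi_t$ be the cell containing $x_t$ in the grid of cubes $\gamma(j+[0,1)^d)$, $j\in\mathbb Z^d$. The *hidden entropy rate* of the state is

$$\mathcal E=\sup_\gamma\mathcal E(\gamma),\qquad \mathcal E(\gamma)=\lim_{n\to\infty}\tfrac1nH(\xi_0^{n-1}\mid w_0^{n-1}).$$

The limit exists by subadditivity. Our central result is that, under Condition 4,

$$\boxed{\ \Delta+\mathcal E=\Lambda\ } \tag{4}$$

An expanding predictor magnifies fine details of the state at the rate $\Lambda$. According to (4), this information either appears in the output as additional unpredictability or remains hidden in the state.

### 3.2 User guidelines

- The relevant quantity is $\lambda_1$. The Lipschitz constant of the predictor may exceed one, and the predictor may have several attractors.
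- The matrices $J_m$ are those that back-propagation multiplies at the true system. Under Conditions 3 and 4, they grow exponentially precisely when no exact encoder exists.
- If $\lambda_1\le0$, the excess prediction error can be removed by increasing the lag. If $\lambda_1>0$ and Conditions 3 and 4 hold, part of it is irreducible.

### 3.3 Comparison to the state-of-the-art

In time series analysis, recovery of the noise from past data is called invertibility [5]. General sufficient conditions require the predictor to contract on average, uniformly over the state [6]. Exponents along the trajectory have been used for local invertibility, where the recursion starts close to the true state [7], and for bilinear models, where the error recursion is linear [8]. To our knowledge, no necessary and sufficient condition for global recovery was available for (1). Theorem 11 provides one, including the boundary case $\lambda_1=0$.

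For autonomous systems with measurement noise only, the connection between entropy and filtering goes back to Furstenberg [9]. Lalley and Nobel showed that hyperbolic orbits cannot be recovered from Gaussian noise [10, 11]. McGoff and Nobel proved consistency of empirical risk minimization over model families of zero entropy [12]. Here inputs and noise enter the dynamics, and the model set may contain chaotic models. Entropy has also been used to extend Bode's integral to nonlinear feedback loops [13, 14], which is related in spirit to (4).

The closest mathematical results are Ruelle's inequality [15] and Pesin's formula [16], including its version for random maps [17]. In [17] the maps are drawn independently of the state. The predictor (2) is driven by $y$, which depends on the state. The formula $\mathcal E=\Lambda$ then fails even for linear systems, and the inequality $\mathcal E\le\Lambda$ says nothing about $\Delta$. Our upper bound combines Ruelle's cell counting with a chain rule for information. Our lower bound follows Mañé's strategy of estimating the volume of states with a given itinerary [18]. We obtain that volume from Yomdin's theory [19, 20], as Burguet does for deterministic maps [21].

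## 4 Theoretical analysis

### 4.1 Excess entropy and prediction error

Define

$$\omega(\varepsilon)=\sup\{H(e_0+v)-H(e_0):\ v\text{ independent of }e_0,\ |v|\le\varepsilon\}.$$

For Gaussian, Laplace and uniform noise, $\omega(\varepsilon)=O(\varepsilon)$.

**Lemma 5.** *If each $v_j$ is independent of $e_0$ and $\mathbb E|v_j|^2\to0$, then $\limsup_jH(e_0+v_j)\le H(e_0)$. In particular, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

**Proof.** We have $H(X)=\frac{n_y}2\log2\pi+\frac12\mathbb E|X|^2-D(X\,\|\,\mathcal N(0,\mathrm{Id}))$. The second moments converge, and relative entropy is lower semicontinuous under weak convergence. ∎

**Lemma 6.** *$\Delta=0$ if and only if $R_\infty=0$. If $|s_0|\le B$ almost surely, then $R_n\le(10B^2+4\operatorname{tr}\Sigma)\Delta_n$.*

**Proof.** Let $\mu_n$ be the conditional mean of $s_0$ given $w_{-n}^{-1}$, and let $\tau_n$ be the trace of its conditional covariance. Let $p$ be the density of $y_0$ given $\mathcal F_0$, and let $q$ be its density given $w_{-n}^{-1}$. Then $\Delta_n=\mathbb E\,D(p\|q)$. The Cauchy–Schwarz inequality and $\int(\sqrt p-\sqrt q)^2\le D(p\|q)$ give

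$$|s_0-\mu_n|^2=\Big|\int(y-\mu_n)(p-q)\,dy\Big|^2\le2D(p\|q)\int|y-\mu_n|^2(p+q)\,dy .$$

Therefore

$$\mathbb E\,\frac{|s_0-\mu_n|^2}{|s_0-\mu_n|^2+\tau_n+2\operatorname{tr}\Sigma}\le2\Delta_n .$$

If $|s_0|\le B$, the denominator is at most $5B^2+2\operatorname{tr}\Sigma$, which proves the bound. In general, $\mu_n$ and $\tau_n$ have finite almost sure limits, so $\Delta=0$ implies $R_\infty=0$ by Fatou's lemma. Conversely, $\Delta_n\le H(e_0+s_0-\mu_n)-H(e_0)$, and Lemma 5 applies when $R_n\to0$. ∎

### 4.2 The entropy inequality

**Theorem 7 (Entropy inequality).** *We have $\Delta+\mathcal E\le\Lambda$. Moreover, for $1\le m\le n$,*

$$\Delta_n\le\frac{\Lambda_m}m+C\,\frac{m+\log n}n+\omega\Big(\frac{\sqrt d}n\Big), \tag{5}$$

*where $C$ depends only on $d$, $L$ and $\mathbb E|x_0|^2$.*

**Proof.** We reveal a fine quantization of the state every $m$ steps and compare the information supplied with the information used for prediction.

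Fix $m$ and $\delta$ with $1/\delta\in\mathbb N$. For each $j\ge0$, take a grid of mesh $\delta$ with a uniformly random offset. The offsets are independent of each other and of the data, and all entropies below are conditional on them. Let $\zeta_j$ be the cell of the $j$th grid that contains $x_{jm}$. Applying the Gaussian maximum entropy bound to a uniform point of $\zeta_0$ gives

$$H(\zeta_0)\le d\log(1/\delta)+C. \tag{6}$$

*Step 1: the cost of a new cell.* Let $\Phi_j=F_{w_{(j+1)m-1}}\circ\dots\circ F_{w_{jm}}$. By induction on $m$, its first and second derivatives are bounded by $L^m$ and $L^{2m}$. Let $\sigma_i$ be the singular values of its Jacobian at $x_{jm}$. Then $\Phi_j(\zeta_j)$ lies within distance $\frac12dL^{2m}\delta^2$ of $x_{(j+1)m}+\delta E$, where $E$ is an ellipsoid with semi-axes $\sqrt d\,\sigma_i$.

Averaged over the offset, the number of cells meeting a set $S$ is $\delta^{-d}\operatorname{vol}(S-[0,\delta)^d)$. Put $a=1+dL^{2m}\delta$, and let $\pi_A$ be the projection onto the coordinates in $A$. The mean number of cells of grid $j+1$ meeting $\Phi_j(\zeta_j)$ is thus at most

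$$
\begin{aligned}
\operatorname{vol}(E+[0,a]^d)&=\sum_{A\subset\{1,\dots,d\}}a^{d-|A|}\operatorname{vol}_{|A|}(\pi_AE)\\
&\le a^d\sum_{k=0}^d\binom dk(2\sqrt d)^k\sigma_1\cdots\sigma_k\le a^d\prod_{i=1}^d(1+c\sigma_i).
\end{aligned}
$$

Entropy is at most the logarithm of the number of possible values. Jensen's inequality for the new offset and stationarity give

$$H\big(\zeta_{j+1}\mid\zeta_j,w_{jm}^{(j+1)m-1}\big)\le\Lambda_m+d^2L^{2m}\delta. \tag{7}$$

*Step 2: prediction from the cells.* Let $jm\le t<(j+1)m$, and obtain $\hat x_t$ by running (2) from the centre of $\zeta_j$. Both $|\hat x_t-x_t|$ and $|h(\hat x_t)-s_t|$ are at most $\varepsilon=\sqrt d\,L^m\delta$. Since $e_t$ is independent of $\mathcal F_t$,

$$H(y_t\mid w_0^{t-1},\zeta_0^j)\le H(e_0)+\omega(\varepsilon).$$

Consequently,

$$
\begin{aligned}
\Delta_t&\le\omega(\varepsilon)+I(\zeta_0^j;y_t\mid w_0^{t-1})\\
&\le\omega(\varepsilon)+H(\zeta_0^j\mid w_0^{t-1})-H(\zeta_0^j\mid w_0^t).
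\end{aligned}
$$

Sum over $0\le t<n$, where $n=Km$. The entropies telescope within each block, and (7) bounds the increase between blocks. We obtain

$$\sum_{t=0}^{n-1}\Delta_t+H(\zeta_0^{K-1}\mid w_0^{n-1})\le H(\zeta_0)+K\big(\Lambda_m+d^2L^{2m}\delta\big)+n\,\omega(\varepsilon). \tag{8}$$

For arbitrary $n\ge m$, apply (8) with $K=\lfloor n/m\rfloor$ and $1/\delta=\lceil nL^{2m}\rceil$. Since $Km\ge n/2$ and $\Delta_t$ is nonincreasing, (6) gives (5).

*Step 3: the hidden entropy.* Fix $\gamma$, and take $\delta$ so small that $2\varepsilon<\gamma$. Guess that $\xi_t$ is the cell containing $\hat x_t+(\varepsilon,\dots,\varepsilon)$. The guess can be wrong only if $x_t$ is within $2\varepsilon$ of an upper face of its cell. Since the cells exclude their upper faces, this probability tends to zero with $\varepsilon$. There are at most $2^d$ candidates for $\xi_t$. Fano's inequality therefore gives $H(\xi_t\mid\hat x_t)\le\beta(\varepsilon)$ for all $t$, where $\beta(\varepsilon)\to0$. Hence

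$$H(\xi_0^{n-1}\mid w_0^{n-1})\le H(\zeta_0^{K-1}\mid w_0^{n-1})+n\beta(\varepsilon).$$

Insert this in (8) and divide by $n$. Letting $K\to\infty$, then $\delta\to0$, and then $m\to\infty$ gives $\Delta+\mathcal E(\gamma)\le\Lambda$. ∎

This proof used only two derivatives.

### 4.3 The entropy balance

The reverse inequality uses the following published result. Call a $C^r$ map *$M$-bounded* if its derivatives of orders $1,\dots,r$ have norm at most $M$.

**Lemma 8 (Yomdin–Gromov [19, 20]).** *For integers $r,d\ge1$ there is a constant $C_{r,d}$ with the following property. Let $k\le d$ and $M\ge1$, and let $G:[0,1]^k\to\mathbb R^d$ be $M$-bounded. Then the preimage under $G$ of the closed unit ball is covered by the images of at most $C_{r,d}M^{k/r}$ maps $\varphi:[0,1]^k\to[0,1]^k$ of class $C^r$ for which $G\circ\varphi$ is $1$-bounded.*

**Theorem 9 (Entropy balance).** *Under Condition 4, $\Delta+\mathcal E=\Lambda$.*

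**Proof.** By Theorem 7, it suffices to prove $\Delta+\mathcal E\ge\Lambda$ when $\Lambda>0$. Let $k$ be the number of positive exponents. Then $\frac1n\log\|\wedge^kJ_n\|\to\Lambda$ almost surely, where $\|\wedge^kJ\|=\sigma_1(J)\cdots\sigma_k(J)$. Fix $0<\varepsilon<\Lambda/4$.

For $n=Km$, a sequence $w_0^{n-1}$ and cells $\xi_0^n$ of mesh $\gamma$, write $\Phi=F_{w_{n-1}}\circ\dots\circ F_{w_0}$. Let $S$ be the set of initial states $x$ whose orbit under (2) visits these cells and which satisfy

$$\|\wedge^k\partial\Phi(x)\|\ge e^{n(\Lambda-\varepsilon)}.$$

*Step 1: $S$ has small volume.* We show that $m$ and $\gamma$ can be chosen so that, for all $K$, $w_0^{n-1}$ and $\xi_0^n$,

$$\operatorname{vol}(S)\le4^de^{-n(\Lambda-3\varepsilon)}. \tag{9}$$

Choose $r\ge2$ with $(d/r)\log L\le\varepsilon$. Suppose that $S$ is nonempty, and let $\bar x_t$ be the orbit of one of its points. With $\rho=\sqrt d\,\gamma$ and the block maps $\Phi_j$ from the previous proof, put

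$$G_j(z)=\rho^{-1}\big(\Phi_j(\bar x_{jm}+\rho z)-\bar x_{(j+1)m}\big).$$

In these coordinates, the orbits of all points of $S$ lie in the unit ball at the times $jm$. For angular coordinates, taking $\rho L^m<1/2$ ensures that the lifts agree.

Rescaling multiplies derivatives of order $i$ by $\rho^{i-1}$. Hence every $G_j$ is $L^m$-bounded once $\gamma$ is small enough, depending only on $m$, $r$ and the bounds in Assumption 2. By the chain rule, the composition of $G_j$ with a $1$-bounded map is $C_rL^m$-bounded. Lemma 8 reparametrizes such a composition with at most $C'_{r,d}L^{mk/r}$ maps. Choose $m$ so that this number is at most $e^{2m\varepsilon}$, and then fix $\gamma$ as above.

Consider a slice of the cube $\xi_0$ parallel to a set $A$ of $k$ coordinate axes. Its affine parametrization is $1$-bounded in the rescaled coordinates. Apply Lemma 8 once per block. The part of $S$ in the slice is then covered by at most $e^{2n\varepsilon}$ maps $\varphi$ from $[0,1]^k$ into the closed slice, each satisfying $\|\partial(\Phi\circ\varphi)\|\le\rho\le1$.

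Let $\operatorname{Jac}_A\Phi$ be the $k$-dimensional Jacobian of $\Phi$ along the slice. The change of variables formula, applied to each $\varphi$, gives

$$\int_{S\cap\text{slice}}\operatorname{Jac}_A\Phi\le e^{2n\varepsilon}.$$

Integrating over the remaining coordinates yields $\int_S\operatorname{Jac}_A\Phi\le e^{2n\varepsilon}$. The numbers $\operatorname{Jac}_A\Phi$ are the column norms of $\wedge^k\partial\Phi$, so their sum is at least $e^{n(\Lambda-\varepsilon)}$ on $S$. Summing over the at most $2^d$ sets $A$ proves (9).

*Step 2: small volume requires information.* Now take the actual observations and cells, $Y=(y_0^{n-1},\xi_0^n)$. By Condition 4, the pair $(g,Y)$ determines $S$. Let $p(\cdot\mid g)$ be the conditional density of $x_0$, and consider the event

$$\mathcal A=\{x_0\in S,\ p(x_0\mid g)\le e^{n\varepsilon}\}.$$

Under the true law $P$ of $(g,x_0,Y)$, we have $P(\mathcal A)\to1$. Let $Q$ have the same marginals for $(g,x_0)$ and $(g,Y)$, but make $x_0$ and $Y$ conditionally independent given $g$. By (9), $Q(\mathcal A)\le4^de^{-n(\Lambda-4\varepsilon)}$. The data processing inequality gives

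$$I(x_0;Y\mid g)=D(P\|Q)\ge P(\mathcal A)\log\frac1{Q(\mathcal A)}-\log2\ge n(\Lambda-4\varepsilon)-o(n).$$

On the other hand, $(g,y_0^{t-1})$ determines $w_0^{t-1}$, and $H(y_t\mid g,x_0,y_0^{t-1})=H(e_0)$. The chain rule therefore gives

$$I(x_0;Y\mid g)\le\sum_{t=0}^{n-1}\Delta_t+H(\xi_0^n\mid w_0^{n-1})\le n\big(\Delta+\mathcal E(\gamma)\big)+o(n).$$

Thus $\Delta+\mathcal E\ge\Lambda-4\varepsilon$, and $\varepsilon$ is arbitrary. ∎

For two classes of systems, the hidden term vanishes.

**Corollary 10 (Kolmogorov–Szegő formula).** *Assume Condition 4 and that there are no angular coordinates. Suppose that every $F_w$ is affine in $x$, or that $d=1$ and every $F_w$ is monotone. Then*

$$\lim_{n\to\infty}H(y_0\mid w_{-n}^{-1})=H(e_0)+\sum_{i=1}^d\max(\lambda_i,0).$$

*For Gaussian noise, the error covariance $\Pi$ of any finite-lag predictor satisfies $\det\Pi\ge e^{2\Lambda}\det\Sigma$.*

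**Proof.** Fix $\gamma$ and let $M=1+\lceil\max_{0\le t<n}|x_t|\rceil$. Then $\mathbb EM=O(n)$, so $H(M)=O(\log n)$. Given $M$ and $w_0^{n-1}$, the itinerary $\xi_0^{n-1}$ is determined by the membership of $x_0$ in $O(nM)$ half-spaces. It therefore has $O((nM)^d)$ possible values. Hence $H(\xi_0^{n-1}\mid w_0^{n-1})=O(\log n)$ and $\mathcal E=0$. Theorem 9 gives the formula, and the Gaussian maximum entropy bound gives the last statement. ∎

For linear systems, the $\lambda_i$ are the logarithms of the moduli of the eigenvalues of $A-KC$, and the classical formula is recovered.

### 4.4 Existence of the encoder

**Theorem 11 (Minimum-phase theorem).** *Under Conditions 3 and 4, the following are equivalent:*

*(a) $\lambda_1\le0$;*

*(b) $e$ is the innovation of $y$, that is, $R_\infty=0$;*

*(c) an exact encoder exists.*

*The implication (a)⇒(b) needs neither condition, and (b)⇒(c) needs only Condition 3.*

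**Proof.** If (a) holds, then $\Lambda=0$. Theorem 7 gives $\Delta=0$, and Lemma 6 gives (b).

Assume (b). Then $s_t$ is a function of $w_{<t}$, so $e$ is a function of $w=(w_t)_{t\in\mathbb Z}$. By Condition 3, so is $x_0$. It remains to remove the dependence on future data. The law of $y_t=s_t+e_t$ given $\mathcal F_t$ depends only on $w_{<t}$. By Assumption 1, the same is true of $w_t$. By induction, $(w_t)_{t\ge0}$ is conditionally independent of $x_0$ given $w_{<0}$. For bounded measurable $\phi$, we thus have

$$\phi(x_0)=\mathbb E[\phi(x_0)\mid w]=\mathbb E[\phi(x_0)\mid w_{<0}],$$

which proves (c).

Assume (c). Then $R_\infty=0$, so $\Delta=0$. Since $H(\xi_0)<\infty$, we have $H(\xi_0\mid w_{-t}^{-1})\to H(\xi_0\mid w_{<0})=0$. Hence

$$H(\xi_0^{n-1}\mid w_0^{n-1})\le\sum_{t=0}^{n-1}H(\xi_0\mid w_{-t}^{-1})=o(n),$$

and $\mathcal E=0$. Theorem 9 gives $\Lambda=0$. ∎

Neither condition can be dropped from the equivalence. Condition 3 is necessary for (c). Without Condition 4, the state could rest at an unstable equilibrium of an output-error system, where a constant encoder is exact although $\lambda_1>0$.

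**Corollary 12 (Finite lag).** *If $s_0$ is bounded and $\omega(\varepsilon)=O(\varepsilon)$, then*

$$R_n\le C'\min_{1\le m\le n}\Big(\frac{\Lambda_m}m+\frac{m+\log n}n\Big),$$

*where $C'$ depends only on $d$, $L$, $\mathbb E|x_0|^2$, the bound on $s_0$ and the noise law. In particular, $R_n=O(n^{-1/2})$ if $\sup_m\mathbb E\log(1+\|J_m\|)<\infty$, and $R_n=O(n^{-1}\log n)$ if $\mathbb E\|J_m\|$ decays exponentially.*

**Proof.** Combine (5) with Lemma 6. For the two special cases, take $m$ of order $\sqrt n$ and a sufficiently large multiple of $\log n$, respectively. ∎

### 4.5 Consistency of the estimator

**Condition 13 (Model and encoder sets).** The parameter set $\Theta$ and the model state set $\mathcal Z$ are compact metric spaces. The maps $h_\theta(z)$ and $F_{\theta,w}(z)\in\mathcal Z$ are continuous in $(\theta,z)$ and measurable in $w$. The encoders range over increasing classes $\Psi_N$ of measurable $\mathcal Z$-valued maps of lag $n_N=o(N)$, such that:

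1. for each $\rho>0$, the class $\Psi_N$ has a $\rho$-net of size $e^{o(N)}$ in the supremum distance;
2. every measurable $\mathcal Z$-valued function of $w_{<0}$ is a limit in probability of elements of $\bigcup_N\Psi_N$.

When $\mathcal Z$ is a cube, one may use tanh networks of fixed depth with squashed inputs and clipped outputs. It suffices that lag and width tend to infinity, with $o(N/\log N)$ weights, each bounded by $N$.

Let $\Theta_*$ be the set of $\theta$ for which some $\mathcal F_0$-measurable initial state $z_0$ satisfies $\hat y_{k|0}(\theta,z_0)=s_k$ almost surely for all $k\ge0$. Started from $z_0$ and driven by the same $(u,e)$, such a model reproduces the system output forever. In particular, $\Theta_*\ne\varnothing$ if the model set contains (1).

**Theorem 14 (Consistency).** *Assume Conditions 3 and 13, and let $(\hat\theta_{N,T},\hat\psi_{N,T})$ minimize (3) up to $o(1)$. The following hold with probability 1.*

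*(i) If $\lambda_1\le0$ and $\Theta_*\ne\varnothing$, then the minimal loss tends to $\operatorname{tr}\Sigma$ for every $T$, and*

$$\lim_{T\to\infty}\limsup_{N\to\infty}\operatorname{dist}(\hat\theta_{N,T},\Theta_*)=0 .$$

*(ii) If $\lambda_1>0$ and Condition 4 holds, then for every $T$,*

$$\liminf_{N\to\infty}\inf_{\theta,\psi}V_N(\theta,\psi)\ge\operatorname{tr}\Sigma+R_\infty>\operatorname{tr}\Sigma .$$

**Proof.** Fix $T$. Put $\bar s_t=\mathbb E[y_t\mid w_{<t}]$ and $\nu_t=y_t-\bar s_t$, so that $\mathbb E|\nu_0|^2=\operatorname{tr}\Sigma+R_\infty$. Define

$$q_t(\theta,z)=\frac1T\sum_{k<T}|\bar s_{t+k}-\hat y_{t+k|t}(\theta,z)|^2,\qquad \ell_t(\theta,z)=\mathbb E[q_t(\theta,z)\mid w_{<t}],$$

$$M_t(\theta,z)=q_t(\theta,z)-\ell_t(\theta,z)+\frac2T\sum_{k<T}\nu_{t+k}^\top\big(\bar s_{t+k}-\hat y_{t+k|t}(\theta,z)\big).$$

Conditional expectations are taken with regular conditional laws. The model outputs are bounded, so these stationary random functions are continuous and have integrable suprema. Moreover, $M_t$ is a function of $w_{<t+T}$ and has conditional mean zero given $w_{<t}$.

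*Step 1: a uniform law without mixing.* We claim that

$$\sup_{\theta\in\Theta,\ \psi\in\Psi_N}\Big|\operatorname*{avg}_tM_t(\theta,\psi_t)\Big|\to0 .$$

Multiply $M_t$ by $\mathbf 1\{\sup|M_t|\le B\}$ and subtract the conditional mean of the product. By the ergodic theorem, this changes the averages asymptotically by at most $2\mathbb E[\sup|M_0|\,\mathbf 1\{\sup|M_0|>B\}]$, which tends to zero as $B\to\infty$. We may therefore assume that $M_t$ is bounded.

Next, replace $(\theta,\psi)$ by a point of a $\rho$-net of size $e^{o(N)}$. The asymptotic error is at most the expected modulus of continuity of $M_0$ at $\rho$, which tends to zero with $\rho$. For a fixed net point, the terms in each residue class of $t$ modulo $T$ are bounded martingale differences. By Azuma's inequality, any fixed deviation of their average has probability exponentially small in $N$. A union bound and the Borel–Cantelli lemma prove the claim.

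Expanding the square in (3) now gives, uniformly in $(\theta,\psi)$,

$$V_N(\theta,\psi)=\operatorname{tr}\Sigma+R_\infty+\operatorname*{avg}_t\ell_t(\theta,\psi_t)+o(1). \tag{10}$$

Since $\ell_t\ge0$, Theorem 11 proves (ii).

*Step 2: the loss in case (i).* By Theorem 11, $R_\infty=0$, $\bar s_t=s_t$, and $\mathcal F_0$ is generated by $w_{<0}$ up to null sets. Take $\theta_*\in\Theta_*$ with its initial state $z_0$. By Condition 13 and dominated convergence, a fixed encoder $\psi\in\bigcup_N\Psi_N$ approximating $z_0$ makes $\mathbb E\,\ell_0(\theta_*,\psi_0)$ arbitrarily small. The ergodic theorem and (10) then show that the minimal loss tends to $\operatorname{tr}\Sigma$, and that $\operatorname{avg}_t\ell_t\to0$ at the estimate.

*Step 3: the parameters.* Put $W_T(\theta)=\mathbb E\min_z\ell_0(\theta,z)$. This function is continuous. Since $\Theta$ is compact, the ergodic theorem gives $\operatorname{avg}_t\min_z\ell_t(\theta,z)\to W_T(\theta)$ uniformly in $\theta$. Step 2 implies $W_T(\hat\theta_{N,T})\to0$. Hence $\hat\theta_{N,T}$ approaches the compact set $\Theta_T=\{W_T=0\}$.

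The sets $\Theta_T$ decrease with $T$ and contain $\Theta_*$. Let $\theta$ belong to all of them, and write $\ell_0^{(T)}$ to display the dependence on $T$. Almost surely, the zero sets of $\ell_0^{(T)}(\theta,\cdot)$ are nonempty, compact and nested, so they have a common point. These functions are uniformly bounded, because $\Theta_*\neq\varnothing$ makes $s_t$ bounded. A measurable minimizer of the continuous function $\sum_T2^{-T}\ell_0^{(T)}(\theta,\cdot)$ is therefore an initial state that reproduces every $s_k$. Thus $\bigcap_T\Theta_T=\Theta_*$. Compactness gives $\sup_{\theta\in\Theta_T}\operatorname{dist}(\theta,\Theta_*)\to0$, which completes the proof. ∎

## 5 Examples

### 5.1 An explicit threshold

For $b\ne0$, consider a phase that performs a random walk:

$$x_{t+1}=x_t+e_t\pmod{2\pi},\qquad y_t=b\sin x_t+e_t .$$

Let the noise have any law allowed by Assumption 1, and let $x_0$ be uniform and independent of $e$. The process is stationary and ergodic, and Condition 4 holds. Condition 3 holds because $e_0$, $\sin x_0$ and $\sin(x_0+e_0)$ almost surely determine $x_0$.

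The system never forgets its initial state. Its predictor $F_y(x)=x+y-b\sin x$ is a circle map of degree one, so no composition of such maps is a contraction. Neither the stability conditions of [2, 4] nor the contraction condition of [6] applies for any $b\neq0$. However,

$$\lambda_1=\frac1{2\pi}\int_0^{2\pi}\log|1-b\cos x|\,dx=\begin{cases}\log\dfrac{1+\sqrt{1-b^2}}2,&|b|\le1,\\[2mm] \log\dfrac{|b|}2,&|b|\ge1.\end{cases}$$

Hence an exact encoder exists **if and only if $|b|\le2$**, regardless of the shape and variance of the noise. In this range SUBNET is consistent in the sense of Theorem 14. For $|b|>2$, we have $\Delta+\mathcal E=\log(|b|/2)$, and the loss stays strictly above the noise variance.

### 5.2 A predictor that does not forget

Let $x_{t+1}=-\sin(\pi x_t/2)$ and $y_t=ax_t+e_t$, with $0<a\le1$ and standard Gaussian noise. Let the state alternate between $1$ and $-1$ with a random phase. A predictor started in the wrong phase stays there forever, so no burn-in period helps. Yet $J_m=0$, and Theorem 11 gives an exact encoder.

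Corollary 12 gives $R_n=O(n^{-1}\log n)$ uniformly in $a$. For $a=n^{-1/2}$, the two possible mean vectors of $n$ consecutive outputs are at distance $2$, so $R_n$ is a positive absolute constant times $1/n$. The uniform rate in Corollary 12 for contracting Jacobians is therefore sharp up to the logarithm.

## 6 Conclusion

The positive Lyapunov exponents of the predictor of a nondegenerate nonlinear system account exactly for the excess entropy of its output and the hidden entropy of its state. As a consequence, the linear minimum-phase condition has a nonlinear counterpart. For observable, nondegenerate systems, $\lambda_1\le0$ is necessary and sufficient for the existence of an exact encoder. It also suffices for consistency of the subspace encoder method, with no stability requirement on the system or the models.

The results assume stationary ergodic data, smooth dynamics and noise with a density. The consistency theorem concerns global minimizers and gives no rate in $N$. When $\lambda_1>0$, we have shown that the noise cannot be recovered causally, but we have not determined the limit of the fitted model. In the linear case, spectral factorization supplies a minimum-phase model of the same order. It remains open which nonlinear systems have such a replacement of finite order.
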